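# Instance-Optimal Adaptive Sampling for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately an arbitrary matrix can be completed from a given number of adaptively chosen entries, and give one algorithm that is nearly optimal on every input. The benchmark is an algorithm that is told the entire $d\times n$ matrix, apart from the order of its rows and columns, and then observes $M=\rho n$ entries. Our algorithm is told nothing and observes at most $2M+\epsilon n$ entries. On every sufficiently large matrix over a finite alphabet, it matches the benchmark's average error to within $\epsilon$, provided the benchmark is evaluated after deleting $\mathrm{polylog}(n)$ rows and columns. When $d\le n/(C\log n)$, nothing is deleted and the factor 2 becomes 1.

Consequently, one procedure is optimal, within a factor 2 in samples, for low-rank, clustered and hierarchical matrices and for every exchangeable model. The main ingredient is a lower bound for each individual matrix: no adaptive algorithm does appreciably better than a pair of decision trees, one reading rows and the other reading columns. We also show that deletions cannot be avoided for square matrices, and that no such guarantee is possible beyond order $n\log n$ samples.

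## 1 Introduction

Many large matrices are measured one entry at a time, by asking for a rating, probing a network path or running an assay. An experimenter who can afford only a few entries per row and column can use each answer to choose the next question. How much this feedback is worth, and how to use it, appear to depend on the structure of the matrix.

Krishnamurthy and Singh (2014) studied this question for low-rank matrices. They showed that feedback removes the need for row-space incoherence, and that the number of samples per column can be independent of the dimension. They also observed that the search strategies developed for biclusters and hierarchies do not seem to transfer to low rank. They closed by asking for lower bounds on adaptive approximation, and for a broader understanding of adaptivity in unsupervised problems.

This paper addresses the broader question without choosing a structure. We show that the right sampling strategy can be learned from a small part of the budget, and that knowing the matrix in advance would save little more.

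Our contributions are as follows.

1. We give an algorithm that is instance optimal within a factor 2 in samples, up to the deletion of polylogarithmically many rows and columns. For wide matrices it attains the optimal constant with no deletions (Theorem 1).
2. We show that the same algorithm is simultaneously near-optimal for every class closed under deleting and repeating rows and columns, and for every exchangeable model (Theorem 2 and Corollary 3).
3. We prove a lower bound for all adaptive algorithms on each individual matrix (Theorem 4). It also bounds the advantage of adaptive over passive sampling (Corollary 5).
4. We show that the deletions and the restriction on the budget cannot be dropped (Theorem 6).

After fixing notation we discuss related work in Section 2. Section 3 states the results, Section 4 proves them, and Section 5 describes their limitations. The appendix records the standard inequalities we use.

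### 1.1 Preliminaries

Let $\Sigma$ be an alphabet of size $s\ge2$, such as a rating scale or a set of fixed-precision numbers. The input is $X\in\Sigma^{d\times n}$, with $d\le n$ unless stated otherwise. Fix any loss $\ell:\Sigma\times\Sigma\to[0,1]$ and put
$$L(X,\hat X)=\frac1{dn}\sum_{i,j}\ell(X_{ij},\hat X_{ij}).$$
Examples are the fraction of wrong entries and the normalized squared Frobenius error.

**The benchmark.** For permutations $\pi,\sigma$, let $X^{\pi,\sigma}_{ij}=X_{\pi(i)\sigma(j)}$. Define
$$\mathrm{OPT}(X,M)=\min_{\mathcal A}\ \mathbb E\,L\big(X^{\pi,\sigma},\mathcal A(X^{\pi,\sigma})\big).$$
Here $\pi,\sigma$ are independent and uniform, and $\mathcal A$ ranges over adaptive algorithms observing at most $M$ entries. The algorithm $\mathcal A$ may depend on $X$ and has unlimited computation. In particular, any method that ignores the order of rows and columns has expected loss at least $\mathrm{OPT}(X,M)$ on $X$.

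Let $\mathrm{OPT}_k(X,M)$ be the maximum of $\mathrm{OPT}(X',M)$ over nonempty $X'$ obtained by deleting at most $k$ rows and at most $k$ columns. Finite precision is essential to these definitions. Otherwise a tiny perturbation could write both indices into every entry.

**Schemes.** A *row tree* is an $s$-ary decision tree whose internal nodes name columns, called its *tests*. Applied to a row, it reads the named entries until it reaches a leaf. A *row classifier* $A$ chooses a tree at random from a finite list and applies it. Its *label* $A(u)$ on row $u$ consists of the chosen tree and the leaf reached. Its *cost* is the expected number of entries read on a uniformly random row. Column trees and classifiers are defined symmetrically.

A *scheme* consists of a row classifier $A$, a column classifier $B$, and a table $g$ mapping pairs of labels to $\Sigma$. Its loss on $X$ is
$$\mathbb E\,\ell\big(X_{uv},g(A(u),B(v))\big),$$
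where $u,v$ are uniform and all random choices are independent. Let $S(X,M)$ be the least loss of a scheme with row cost at most $M/d$ and column cost at most $M/n$.

## 2 Related Work

Most guarantees for adaptive completion concern one structure. Low rank is treated by Krishnamurthy and Singh (2013, 2014), Balcan and Zhang (2016), Wang and Singh (2018), and Ramazanli and Póczos (2020). Other procedures handle hierarchical clusterings (Krishnamurthy et al., 2012), block models (Yun and Proutière, 2014) and distance matrices (Indyk et al., 2019). Their lower bounds, where available, concern a particular model or the hardest member of a class. These methods are much more practical than ours, and some apply at larger budgets.

Model-free estimators include universal singular value thresholding (Chatterjee, 2015) and blind regression (Lee et al., 2016), both for passive samples. Alon et al. (2006) give an adaptive procedure for arbitrary preference matrices, with error measured against the diameter of a large group of similar users. None of these is compared with the best possible algorithm for the given matrix. Decision trees have been used to interview new users of recommender systems (Golbandi et al., 2011). Our results show that this architecture, applied to both rows and columns, is nearly optimal.

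Benchmarks that know the input up to relabeling appear in computational geometry (Afshani et al., 2017), distribution learning (Valiant and Valiant, 2016) and query complexity (Grossman et al., 2020). In compound decision theory, such an oracle is compared with rules that treat each coordinate separately (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Han and Niles-Weed (2024) use permanents in a related comparison. Theorem 4 is a result of this type with adaptive observations and two interacting permutations.

The closest precedent for our upper bound is the transfer learning theory of Yang et al. (2013). They learn a prior from a sequence of supervised tasks and use it for active learning. In their setting the concept class is known and the features are observed. We have neither.

The proofs use Lagrangian decoupling (Whittle, 1988), a product potential in the style of Drucker (2012), decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012), and sparsification by sampling (Lipton and Young, 1994). Corollary 5 uses the enumeration technique of Goldreich et al. (1998).

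## 3 Results

### 3.1 Instance-Optimal Completion

The algorithm sets aside a pool of rows and a pool of columns to serve as tests. It uses a small training sample to find the best scheme on these tests, and then applies that scheme to the whole matrix.

Fix $\rho\ge1$ and $\epsilon\in(0,1)$, and write $M=\rho n$. The parameters are
$$\eta=\frac{\epsilon}{12},\quad D_1=\Big\lceil\frac{2\rho}{\eta}\Big\rceil,\quad p_1=\Big\lceil\frac{s^{2D_1+2}}{\eta^2}\Big\rceil,\quad p=\min\Big\{\frac Md,p_1\Big\},\quad D=\Big\lceil\frac{2p}{\eta}\Big\rceil,$$
$$t=s^D,\qquad H=(n+1)^{2t}s^{t^2},\qquad T=\Big\lceil\frac{D^2}{\eta^2}\ln\frac{6H}{\eta}\Big\rceil,\qquad \bar m=\Big\lfloor\frac{\eta n}{3T}\Big\rfloor.$$
Note that $p\ge\rho$, with equality for square matrices. A scheme is *simple* if each classifier mixes at most two trees, each of depth at most $D$.

> **Algorithm 1: Adaptive Completion** $(X,\rho,\epsilon,m)$, where $1\le m\le\bar m$
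>
> 1. Draw ordered pools of $\min\{m,d\}$ rows and $m$ columns, uniformly without replacement.
> 2. Draw $T$ independent uniform pairs $(u_a,v_a)$. Observe $X_{u_av_a}$, row $u_a$ on the column pool, and column $v_a$ on the row pool.
> 3. Consider the simple schemes with tests in the pools whose empirical row and column costs are at most $p+2\eta$ and $\rho+2\eta$. Choose one, $(A,B,g)$, with least empirical loss.
> 4. Apply $A$ to every row and $B$ to every column, independently. Return $\hat X_{ij}=g(A(i),B(j))$.
>
> If the number of observations would exceed $M+dp+8\eta n$, stop and return any matrix.

The empirical quantities are averages over the $T$ pairs and over the classifiers' mixing weights. The output is stored as $d+n$ labels and a table.

**Theorem 1.** *There is $C=C(s,\rho,\epsilon)$ such that the following holds for all $n\ge C$, all $d\le n$ and every $X\in\Sigma^{d\times n}$. Algorithm 1 with $m=\bar m$ observes at most*
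$$M+\min\{M,Cd\}+\epsilon n$$
*entries, runs in time $n^C$, and satisfies*
$$\mathbb E\,L(X,\hat X)\le \mathrm{OPT}_k(X,M)+\epsilon,\qquad k=(\ln n)^C.$$
*If $d\le n/(C\ln n)$, the same bound holds with $k=0$.*

Thus Algorithm 1 competes with any order-oblivious method whose performance on $X$ survives the removal of a few rows and columns. The factor 2 does not depend on the accuracy, the alphabet or the structure of the matrix. For square matrices the algorithm uses only $D+1=O(\rho/\epsilon)$ rounds of feedback, while the benchmark may use $M$ rounds.

A second guarantee has an explicit range and allows small pools. Let
$$w_0=\big\lceil\exp\{C_1\rho\,\epsilon^{-2}\ln(s/\epsilon)\}\big\rceil,$$
where $C_1$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $X\in\Sigma^{n\times n}$ and $w_0\le w\le\min\{m,n^{1/3}\}$. Let $Z$ be a uniformly random $w\times w$ submatrix of $X$. Algorithm 1 observes at most $(2\rho+\epsilon)n$ entries and satisfies*
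$$\mathbb E\,L(X,\hat X)\le\mathbb E\,\mathrm{OPT}(Z,\rho w)+\epsilon.$$

One has $\bar m\ge n^{1/3}$ whenever $n\ge w_0^3$. Theorem 2 therefore covers budgets up to $c(s,\epsilon)\,n\ln n$. For fixed $s,\rho,\epsilon$ and $m=O(\ln n)$, the running time is $O(n)$.

Call a family of matrices *closed* if it is preserved by reordering, deleting and repeating rows and columns. Examples include the matrices over $\Sigma$ with bounded rank, sign rank, nonnegative rank, VC dimension or number of clusters. Ultrametric distances between two lists of points are another example.

An *exchangeable model* is a law on infinite arrays over $\Sigma$ that is invariant under separate permutations of rows and columns. This includes every model $X_{ij}=f(\xi_i,\zeta_j,\varepsilon_{ij})$ with i.i.d. row features, column features and noise.

**Corollary 3.** *With at most $(2\rho+\epsilon)n$ observations, Algorithm 1 has the following guarantees.*

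*(a) Let $R_n$ be the minimax risk with $\rho n$ adaptive observations over the $n\times n$ members of any closed family. If $n\ge w_0^3$ and $m\ge w_0$, the risk of Algorithm 1 on every such member is at most $R_n+\epsilon$.*

*(b) Let $R_n$ be the Bayes risk with $\rho n$ adaptive observations on the $n\times n$ corner of any exchangeable model. With $m=\lceil\ln n\rceil$,*
$$\limsup_{n\to\infty}\mathbb E\,L(X,\hat X)\le\liminf_{n\to\infty}R_n+\epsilon.$$

The algorithm is not told the family or the model.

### 3.2 Necessary Conditions for Adaptive Completion

A general algorithm may interleave its work on all rows and columns, and may decode them jointly. The next theorem shows that this achieves no more than a scheme that spends the budget once on each side.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $X\in\Sigma^{d\times n}$ have any shape, let $N=\min\{d,n\}$, and let $\epsilon\in(0,1)$. If*
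$$\max\{d,n,M\}\le \frac{c\,\epsilon^2N\ln N}{\ln(s/\epsilon)},$$
*then $\mathrm{OPT}(X,M)\ge S(X,M)-\epsilon$.*

The full budget is needed on both sides. If $X_{ij}=(a_i,b_j)$ for balanced bit strings $a,b$ of length $n$, the $n$ diagonal entries determine the matrix. A nearly exact scheme must read almost every row and almost every column, at a total cost of almost $2n$.

Theorem 4 also limits what feedback can gain.

**Corollary 5.** *There is a passive algorithm that observes $O(\rho\,\epsilon^{-3}\ln s)\,n$ entries and has risk at most $\mathrm{OPT}(X,\rho n)+\epsilon$ on every $X\in\Sigma^{n\times n}$ with $n\ge w_0$.*

For bounded average loss in this regime, adaptivity therefore saves at most a factor $O(\epsilon^{-3}\ln s)$, whatever the structure. For exact recovery, Krishnamurthy and Singh (2014) show that it can save a factor of order $n$.

Finally, two qualifications in our upper bounds are unavoidable.

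**Theorem 6.** *Take the loss to be the fraction of wrong entries.*

*(a) For each integer $K\ge3$ there is an alphabet of size $O(K^3)$ with the following property. If $K$ divides $n$, every algorithm observing at most $Kn/100$ entries has risk at least $3/(5K)$ on some $n\times n$ matrix with $\mathrm{OPT}(X,4n)=0$.*

*(b) Let $X$ be a uniformly random binary $n\times n$ matrix and let $M=41n\log_2n$. Then $\mathbb E\,\mathrm{OPT}_{\sqrt n}(X,M)\to0$. Every algorithm that is not given $X$ and observes $o(n^2)$ entries has expected loss at least $1/2-o(1)$.*

By (a), no absolute competitive ratio is possible for square matrices without deletions. By (b), the order $n\ln n$ of the budget range in Theorem 2 is the best possible.

## 4 Proofs

Sections 4.1 and 4.2 use Theorem 4 and Lemma 10. Both are proved independently in Section 4.3.

### 4.1 Proof of Theorem 1

Call a simple scheme *affordable* if its row and column costs on $X$ are at most $p+\eta$ and $\rho+\eta$. Let $L_{\rm pool}$ be the least loss on $X$ of an affordable scheme with tests in the pools. Schemes with no tests are affordable, so this is well defined.

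**Lemma 7.** *Algorithm 1 satisfies $\mathbb E\,L(X,\hat X)\le\mathbb E\,L_{\rm pool}+4\eta$.*

*Proof.* A tree of depth at most $D$ has at most $t$ leaves. It is specified by assigning a test or a stop symbol to each of fewer than $t$ possible nodes. Hence there are at most $H$ triples consisting of a row tree, a column tree and a table.

By Hoeffding's inequality and the choice of $T$, with probability at least $1-\eta$ the empirical loss and both empirical costs of every triple are within $\eta$ of their values on $X$. The same then holds for mixtures. On this event every affordable scheme on the pools is feasible in Step 3. The selected scheme has loss at most $L_{\rm pool}+2\eta$, and costs at most $p+3\eta$ and $\rho+3\eta$.

Step 2 reads at most $T(2m+1)\le\eta n$ entries. The number read in Step 4 is a sum of at most $2n$ independent variables in $[0,D]$, with mean at most $M+dp+6\eta n$. It exceeds its mean by $\eta n$ with probability at most $e^{-\eta^2n/D^2}\le\eta$, since $n\ge T$. Without the cap, the expected loss of Step 4 equals the loss of the scheme. The two failure events add at most $2\eta$. ∎

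**Lemma 8.** *A scheme with both costs at most $2p$ can be made simple without increasing either cost, while increasing its loss by at most $2\eta$.*

*Proof.* Cut every tree at depth $D$ and extend the table arbitrarily. By Markov's inequality, each classifier is cut short with probability at most $\eta$.

With $B$ and $g$ fixed, the loss and the cost of $A$ are linear in its mixing weights. A linear function on a simplex, subject to one more linear constraint, has a minimizer supported on at most two points. Apply this to $A$ and then to $B$. ∎

For the rest of this subsection, $n$ is sufficiently large in terms of $s,\rho,\epsilon$.

**Lemma 9.** *Let $X'$ be a $d'\times n'$ submatrix with $d'\ge d/2$ and $n'\ge n/2$. There is a simple scheme on $X'$ with row cost at most $dp/d'$, column cost at most $M/n'$, and loss at most $\mathrm{OPT}(X',M)+4\eta$.*

*If $M/d>p_1$, the column classifier can be fixed in advance and the row tree can read a uniformly random set of $p_1$ columns. The loss bound then holds in expectation over that set.*

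*Proof.* If $M/d\le p_1$, then $dp=M$ and $d\ge n/p_1$. Apply Theorem 4 to $X'$ with accuracy $\eta$, followed by Lemma 8.

Suppose instead that $M/d>p_1$, so that $p=p_1$. For $y\in\Sigma^{d'}$, let
$$f_y(v)=\frac1{d'}\sum_u\ell(X'_{uv},y_u).$$
Take an optimal deterministic benchmark algorithm, condition on the row permutation, and apply Lemma 10 to these functions. We obtain a column classifier $B$ of cost at most $M/n'\le2\rho$ whose label predicts the whole column with loss at most $\mathrm{OPT}(X',M)+2\eta$.

Cut $B$ at depth $D_1$ and reduce it to two trees, as in Lemma 8. It now has at most $2s^{D_1}$ labels. For a row $u$, a label $b$ and $y\in\Sigma$, set
$$W(u,b,y)=\frac1{n'}\sum_v\mathbb P[B(v)=b]\ \ell(X'_{uv},y).$$
Then $\mathbb E_u\sum_b\min_yW(u,b,y)\le\mathrm{OPT}(X',M)+3\eta$.

Let $\hat W$ be the same average over a random set of $p_1$ columns, so that $\mathbb E|\hat W-W|\le1/(2\sqrt{p_1})$. The row tree reads these columns. Its leaf determines $\hat W(u,\cdot,\cdot)$, so the table can choose $y$ to minimize $\hat W(u,b,y)$. The expected increase in loss is at most
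$$\mathbb E\sum_{b,y}|\hat W-W|\le s^{D_1+1}/\sqrt{p_1}\le\eta.$$
Since $p_1,D_1\le D$, the scheme is simple. ∎

We now prove the theorem. Note that $T=\Theta(\ln n)$ and $m=\bar m=\Theta(n/\ln n)$.

*Case $d\le m$.* The row pool contains every row, and $M/d>p_1$. The first $p_1$ pool columns form a uniformly random set. Lemma 9 with $X'=X$ gives $\mathbb E L_{\rm pool}\le\mathrm{OPT}(X,M)+4\eta$. Lemma 7 now proves the bound with $k=0$.

*Case $d>m$.* We construct many good schemes with disjoint tests and show that the pools contain one of them. Put
$$\theta=\eta m/n,\qquad J=\lceil\theta^{-4t}\ln(1/\eta)\rceil,\qquad k=2tJ.$$
Then $k=(\ln n)^{O(1)}$, and $kD\le\eta d$ for large $n$.

Construct $J$ schemes in turn. At each step, delete all rows and columns used as tests so far and apply Lemma 9 to the remainder. A simple scheme uses at most $2t$ tests on each side, so at most $k$ rows and $k$ columns are ever deleted.

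Restoring the deleted rows and columns adds at most $kD$ to the total cost on each side, and at most $2k/d\le\eta$ to the loss. Hence all $J$ schemes are affordable, and their losses on $X$ are at most $\mathrm{OPT}_k(X,M)+5\eta$.

Mark every row and column independently with probability $\theta$. The schemes have disjoint tests, so the probability that none has all its tests marked is at most $(1-\theta^{4t})^J\le\eta$. By Markov's inequality, with probability at least $1-2\eta$ there are at most $m$ marked rows and at most $m$ marked columns. By symmetry, the pools can be coupled to contain the marked sets on this event. Therefore
$$\mathbb E\,L_{\rm pool}\le\mathrm{OPT}_k(X,M)+8\eta,$$
and Lemma 7 gives the risk bound.

The sample bound follows from the cap and from $dp=\min\{M,p_1d\}$. Step 3 enumerates at most $(m+1)^{4t}s^{4t^2}$ choices of trees and table. For each choice, the two feasible mixing weights range over intervals and the objective is bilinear, so it suffices to check the endpoints. For fixed $s,\rho,\epsilon$, the total time is $O(n+m^{4t}\ln n)$. ∎

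### 4.2 Proofs of Theorem 2 and Corollary 3

Here $p=\rho$. The choice of $w_0$ ensures that $s,t,D,1/\eta\le w^{1/10}$. Let $Z$ be the submatrix on the first $w$ pool rows and columns. Theorem 4 and Lemma 8 give a simple scheme on $Z$ with both costs at most $\rho$ and loss at most $\mathrm{OPT}(Z,\rho w)+3\eta$.

We claim that, with probability at least $1-2\eta$, every simple scheme on $Z$ has loss and costs on $Z$ within $\eta/2$ of those on $X$.

At a price of $w^2/n\le\eta$ in total variation, we may draw the indices of $Z$ independently. Fix two trees, with tests specified by positions in $[w]$, and fix a table. Condition on the row and column indices at the at most $2t$ positions used as tests. The averages over the remaining positions are unbiased for the loss and costs on $X$. By the bounded differences inequality, all three are accurate to $\eta/4$ except with probability
$$6\exp\Big\{-\frac{\eta^2(w-2t)}{16D^2}\Big\}.$$
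Including the test positions changes each average by at most $4tD/w\le\eta/4$. A union bound over at most $(w+1)^{2t}s^{t^2}$ triples gives failure probability at most $\eta$. Mixtures inherit the bounds, which proves the claim.

It follows that $\mathbb E L_{\rm pool}\le\mathbb E\,\mathrm{OPT}(Z,\rho w)+6\eta$. Lemma 7 proves Theorem 2.

For Corollary 3(a), take $w=w_0$. Form an $n\times n$ matrix $X'$ by repeating each row and column of $Z$ either $\lfloor n/w\rfloor$ or $\lceil n/w\rceil$ times. All permutations of $X'$ belong to the family, so $\mathrm{OPT}(X',\rho n)\le R_n$. Theorem 4 and Lemma 8 give a simple scheme on $X'$ with costs at most $\rho$ and loss at most $R_n+3\eta$.

The tests of this scheme are copies of rows and columns of $Z$. Passing from $X'$ to $Z$ changes its loss and costs by at most $2Dw/n\le\eta/2$. The claim now gives $\mathbb E L_{\rm pool}\le R_n+6\eta$, and Lemma 7 applies.

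For (b), $Z$ has the law of the $w\times w$ corner. This law is permutation invariant, so $\mathbb E\,\mathrm{OPT}(Z,\rho w)\le R_w$. Apply Theorem 2 for each fixed $w\ge w_0$ and let $n\to\infty$. ∎

### 4.3 Proof of Theorem 4

We first treat a single hidden permutation. The failure probability must be exponentially small, because we will later choose the decision problem after seeing the observations.

Let $\mathcal F$ be a finite nonempty set of functions $[n]\to[0,1]$. We regard $f\in\mathcal F$ as a decision that incurs loss $f(v)$ on column $v$. Let $\mathrm{val}(\mathcal F,q)$ be the least expected loss on a uniform column, over column classifiers of cost at most $q$ and assignments of decisions to labels.

**Lemma 10.** *Suppose a deterministic algorithm reads at most $qn$ entries of $(X_{u,\sigma(j)})_{u,j}$, where $\sigma$ is uniform, and outputs $f_1,\dots,f_n\in\mathcal F$. Let $\eta\in(0,1)$. If $\ln n\ge C_0\max\{q,1\}\,\eta^{-2}\ln(s/\eta)$ for a suitable absolute constant $C_0$, then*
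$$\mathbb P\Big[\frac1n\sum_jf_j(\sigma(j))\le\mathrm{val}(\mathcal F,q)-\eta\Big]\le2e^{-\eta^2n/96}.$$

*Proof.* Write $\nu=\mathrm{val}(\mathcal F,q)$.

*Independent columns.* First replace $\sigma(1),\dots,\sigma(n)$ by independent uniform $v_1,\dots,v_n$. Trees need not repeat a test along a path, so $\nu$ is the value of a finite linear program. By duality there is $\lambda\ge0$ for which the minimum of loss plus $\lambda$ times cost, over trees and decisions, equals $\nu+\lambda q$.

For nonempty $G\subseteq[n]$, let $V(G)$ be the same minimum for a column uniform in $G$. Stopping immediately shows that
$$0\le V(G)\le\frac1{|G|}\sum_{v\in G}f(v)\le1\qquad(f\in\mathcal F).\tag{1}$$
In particular $\lambda q\le1$. If a test narrows $G$ to the random subset $G'$, then making that test and continuing optimally shows that
$$V(G)\le\lambda+\mathbb E\,V(G').\tag{2}$$

At every stage of the algorithm, the $v_j$ are conditionally independent and uniform on the sets $G_j$ consistent with the answers. For $0<\gamma\le1/2$, consider the potential $\prod_j(1-\gamma V(G_j))$. By (2), an observation multiplies its conditional expectation by at most $1+\gamma\lambda/(1-\gamma)$. Applying (1) at termination gives
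$$\mathbb E\prod_j\big(1-\gamma f_j(v_j)\big)\le\exp\Big\{-\gamma n(\nu+\lambda q)+\frac{\gamma\lambda qn}{1-\gamma}\Big\}\le e^{-\gamma\nu n+2\gamma^2n}.$$
Use $1-\gamma x\ge e^{-\gamma x-\gamma^2}$ for $x\in[0,1]$, Markov's inequality, and $\gamma=\eta/12$. This yields
$$\mathbb P_{\rm iid}\Big[\frac1n\sum_jf_j(v_j)\le\nu-\frac\eta2\Big]\le e^{-\eta^2n/48}.\tag{3}$$

*Permuted columns.* Partition $[0,1]$ into at most $3/\eta$ intervals of length at most $\eta/2$. Record the algorithm's answers and the interval containing each $f_j(v_j)$. These records partition $[n]^n$ into at most $s^{qn}(3/\eta)^n$ boxes $E=G_1\times\dots\times G_n$.

Call a box *bad* if it contains a point with average loss at most $\nu-\eta$. Every point of a bad box belongs to the event in (3).

The number of permutations in $E$ is the permanent of a 0/1 matrix with row sums $|G_j|$. Brègman's inequality, together with $a!\le ea(a/e)^a$ and $n!\ge(n/e)^n$, gives
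$$\mathbb P_{\rm perm}(E)\le\mathbb P_{\rm iid}(E)\exp\Big\{\sum_j\psi(|G_j|)\Big\},\qquad\psi(a)=\frac{\ln(ea)}a.\tag{4}$$
The function $\psi$ decreases on $[1,\infty)$, and $\psi(1)=1$.

Let $\kappa=2+q\ln s+\ln(3/\eta)$. By (4) and the bound on the number of boxes, those with $\mathbb P_{\rm iid}(E)\le e^{-\kappa n}$ have total permutation probability at most $e^{-n}$.

Every other box satisfies $\sum_j\ln(n/|G_j|)\le\kappa n$. Thus at most $2\kappa n/\ln n$ of its sides have size below $\sqrt n$, and the exponent in (4) is at most
$$\frac{2\kappa n}{\ln n}+n\psi(\sqrt n)\le\frac{\eta^2n}{96}.$$
Summing over bad boxes and using (3) gives the bound $e^{-n}+e^{-\eta^2n/96}$. ∎

To handle both permutations, we need some notation. For distributions $P$ on $[d]$ and $Q$ on $[n]$, set
$$h(P,Q)=\min_{y\in\Sigma}\sum_{u,v}P(u)Q(v)\,\ell(X_{uv},y).$$
A *row profile* $\alpha$ is a finitely supported law on distributions $P$. A *column profile* $\beta$ is defined likewise. Put
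$$\Lambda(\alpha,\beta)=\mathbb E_{P\sim\alpha,\,Q\sim\beta}\,h(P,Q).$$

A row classifier $A$ has a profile $\alpha_A$, namely the law of the conditional distribution of a uniform row given its label. Define $\beta_B$ in the same way. Optimizing the table gives
$$S(X,M)=\min_{A,B}\Lambda(\alpha_A,\beta_B).\tag{5}$$
Here and below, $A$ and $B$ range over classifiers of cost at most $M/d$ and $M/n$.

**Lemma 11.** *Let $N'=\max\{d,n\}$. There is a set $\mathcal N$ of row profiles, with $\ln|\mathcal N|=O(\eta^{-6}\ln^4(sN'))$, such that every $\alpha$ has some $\tilde\alpha\in\mathcal N$ satisfying*
$$\sup_\beta|\Lambda(\alpha,\beta)-\Lambda(\tilde\alpha,\beta)|\le4\eta.$$
*The same holds with rows and columns exchanged.*

*Proof.* Let $a_1=\lceil\eta^{-2}\ln(4sN')\rceil$. By Hoeffding's inequality and a union bound over $(v,y)$, each $P$ has an empirical distribution $\bar P$ on $a_1$ points that approximates every $\sum_uP(u)\ell(X_{uv},y)$ to within $\eta$. Hence $|h(P,Q)-h(\bar P,Q)|\le\eta$ for all $Q$. Define $\bar Q$ symmetrically. There are at most $(N')^{a_1}$ possibilities for each.

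Draw $a_2=\lceil\eta^{-2}(a_1\ln N'+\ln4)\rceil$ independent distributions from $\alpha$, and let $\tilde\alpha$ be the empirical law of their barred versions. With positive probability,
$$\big|\mathbb E_{P\sim\tilde\alpha}h(P,\bar Q)-\mathbb E_{P\sim\alpha}h(\bar P,\bar Q)\big|\le\eta\quad\text{for every }\bar Q.$$
Removing the bars costs $\eta$ in the first term and $2\eta$ in the second. There are at most $(N')^{a_1a_2}$ possible $\tilde\alpha$. ∎

We now prove Theorem 4. In this proof set $\eta=\epsilon/21$. For small enough $c$, Lemma 10 applies to both rows and columns, and $s,1/\eta\le N^{1/100}$. Fix an optimal deterministic benchmark algorithm, and let $\tau$ be its transcript.

*Step 1: decorrelating rows and columns.* Let $l_0=\lceil\eta^{-2}\ln d\rceil$. For any $i,j_1,\dots,j_{l_0}$, the chain rule for mutual information gives
$$\sum_{l<l_0}I\big(\pi(i);\sigma(j_{l+1})\mid\tau,\sigma(j_1),\dots,\sigma(j_l)\big)\le\ln d.$$
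Average over all the indices. It follows that for some $l<l_0$ and some fixed $j_1,\dots,j_l$, the variable $\omega=(\tau,\sigma(j_1),\dots,\sigma(j_l))$ satisfies
$$\frac1{dn}\sum_{i,j}I\big(\pi(i);\sigma(j)\mid\omega\big)\le\eta^2.$$

Let $P_i$ and $Q_j$ be the laws of $\pi(i)$ and $\sigma(j)$ given $\omega$. Let $\alpha_\omega$ and $\beta_\omega$ be the empirical laws of these two lists. By the inequalities of Pinsker and Jensen, the conditional law of $(\pi(i),\sigma(j))$ is within average total variation distance $\eta$ of $P_i\otimes Q_j$. The algorithm's predictions are functions of $\omega$, so
$$\mathrm{OPT}(X,M)\ge\mathbb E\,\Lambda(\alpha_\omega,\beta_\omega)-\eta.\tag{6}$$

*Step 2: replacing one side by a classifier.* We show that every row profile $\alpha(\omega)$, chosen as an arbitrary function of $\omega$, satisfies
$$\mathbb E\,\Lambda(\alpha(\omega),\beta_\omega)\ge\mathbb E\min_B\Lambda(\alpha(\omega),\beta_B)-10\eta.\tag{7}$$

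For $\tilde\alpha\in\mathcal N$, let $\mathcal F_{\tilde\alpha}$ consist of the functions
$$v\mapsto\mathbb E_{P\sim\tilde\alpha}\sum_uP(u)\,\ell(X_{uv},y_P),$$
where $y_P\in\Sigma$ is chosen for each $P$ in the support of $\tilde\alpha$. Then $\mathrm{val}(\mathcal F_{\tilde\alpha},M/n)=\min_B\Lambda(\tilde\alpha,\beta_B)$.

For each fixed $\tilde\alpha$ and $z\in[n]^l$, define an auxiliary algorithm. It runs the benchmark algorithm and computes the distributions $Q_j$ as if $\omega=(\tau,z)$. For each $j$ it outputs the member of $\mathcal F_{\tilde\alpha}$ with least mean under $Q_j$. If $(\tau,z)$ is impossible, its output is arbitrary.

Conditional on $\pi$, Lemma 10 applies to each auxiliary algorithm. Except with probability
$$2|\mathcal N|\,n^l\,e^{-\eta^2N/96}\le\eta,$$
all of them have average loss at least their respective values minus $\eta$. The displayed inequality holds because $\ln(|\mathcal N|n^l)=O(\eta^{-6}\ln^4(sN'))$ and $N'\le N\ln N$.

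Now select the true $z$ and the approximation $\tilde\alpha(\omega)$ to $\alpha(\omega)$. Given $\omega$, the selected algorithm has expected average loss exactly $\Lambda(\tilde\alpha(\omega),\beta_\omega)$. Therefore
$$\mathbb E\,\Lambda(\tilde\alpha(\omega),\beta_\omega)\ge\mathbb E\min_B\Lambda(\tilde\alpha(\omega),\beta_B)-2\eta.$$
Applying Lemma 11 to both sides proves (7). Conditioning on $\sigma$ instead proves the analogue with rows and columns exchanged.

*Step 3: replacing both sides.* Let $B(\omega)$ minimize $\Lambda(\alpha_\omega,\beta_B)$. Apply (7) to $\alpha_\omega$, and then apply its analogue to $\beta_{B(\omega)}$. Together with (6) and (5), this gives
$$\begin{aligned}\mathrm{OPT}(X,M)&\ge\mathbb E\,\Lambda(\alpha_\omega,\beta_{B(\omega)})-11\eta\\&\ge\mathbb E\min_A\Lambda(\alpha_A,\beta_{B(\omega)})-21\eta\ \ge\ S(X,M)-\epsilon.\qquad∎\end{aligned}$$

### 4.4 Proof of Corollary 5

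Return to $\eta=\epsilon/12$. Apply Theorem 4 and Lemma 8, and fix the classifiers' random choices on each row and column so that the loss is at most its mean. This gives a table and labelings, with at most $2t$ labels on each side, whose loss is at most $\mathrm{OPT}(X,\rho n)+3\eta$.

Let $a=\lceil2\eta^{-2}\ln(4t)\rceil$. Observe $a$ uniform columns, $a$ uniform rows and $n$ further uniform entries, all drawn independently.

Suppose first that the table and the labels of the sampled columns are known. Give each row the label with least loss on those columns. By the maximal inequality in the appendix, the expected loss increases by at most $\eta$. The new row labeling is independent of the row sample. Give each column its best label on the sampled rows, at a further expected cost of at most $\eta$.

Run this procedure for all $(2t)^as^{4t^2}$ guesses of the unknown information. Select the best result on the $n$ validation entries. Since $n\ge w_0$, the maximal inequality shows that selection costs at most another $\eta$. The number of observations is $(2a+1)n=O(\rho\,\epsilon^{-3}\ln s)\,n$. ∎

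### 4.5 Proof of Theorem 6

**(a)** Fix balanced assignments of groups $a_i\in[K]$ to rows and classes $b_j\in[K]$ to columns. Draw independent uniform row classes $c_i\in[K]$. For each group $a$, draw an independent uniform *key* column $j_a$. Set
$$X_{ij}=\big(a_i,\ b_j,\ \mathbf 1[c_i=b_j],\ c_i\,\mathbf 1[j=j_{a_i}]\big).$$

The benchmark reads one row and one column to learn all $a_i$ and $b_j$. It knows the class of each key. It can therefore find each key with $n/K$ observations in one row of the relevant group. One more observation per row reveals $c_i$. Thus $\mathrm{OPT}(X,4n)=0$.

Now consider a deterministic algorithm with $Kn/100$ observations. Until it hits the key of group $a$, its answers do not depend on $j_a$. It hits that key within its first $n/10$ observations in the group with probability at most $1/10$. At most a tenth of the groups receive more observations than this. So the expected fraction of rows whose group's key is found is at most $1/5$.

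Similarly, at most a tenth of the rows receive more than $K/10$ observations. A row reveals a 1 in the third coordinate within its first $K/10$ observations, and before any key hit in that row, with probability at most $1/10$. In expectation, therefore, at least $3/5$ of the rows have at most $K/10$ observations, no key hit and no observed 1.

Given the transcript and the keys, the class of such a row is uniform on a set $G$ with $|G|\ge0.9K\ge2$. On each of the $|G|n/K$ columns with class in $G$, any prediction is wrong with probability at least $1/|G|$. The row contributes at least $n/K$ expected errors, so the expected loss is at least $3/(5K)$. Averaging extends the bound to randomized algorithms.

**(b)** Let $r=\lceil20\log_2n\rceil$. A *placement* is an ordered choice of $r$ distinct rows and $r$ distinct columns. Call it *good* if no other placement shows the same submatrix, its columns distinguish all rows, and its rows distinguish all columns.

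Fix a placement. At most $(rn)^{a+b}\le n^{4\max(a,b)}$ others differ from it in $a$ row positions and $b$ column positions. Agreement with one of them imposes at least $r\max(a,b)$ equalities between distinct entries. Each entry occurs in at most two of these equalities, so at least half of them are linearly independent. Agreement thus has probability at most $n^{-10\max(a,b)}$. The two distinguishing conditions fail with probability at most $n^22^{-r}$. Hence the expected fraction of placements that are not good is $o(1)$.

After any deletion of at most $\sqrt n$ rows and columns, a $1-o(1)$ fraction of the placements remains. The benchmark reads the first $r$ rows and columns, using at most $2rn\le M$ entries for large $n$. If they form a good placement, it identifies every row and column. This proves the first assertion.

For an algorithm that is not given $X$, all unobserved entries remain fair coins. This proves the second. ∎

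## 5 Discussion

At a fixed number of samples per column, the value of adaptivity is determined, within a factor 2 and up to a few exceptional rows and columns, by how well decision trees classify the rows and columns. These trees can be learned with no model of the matrix.

The results have clear limits. The constants are very large and the search in Algorithm 1 is exhaustive, so the algorithm is not a practical replacement for model-specific methods. Theorem 6(b) shows that the matrix must be exponentially large in $\rho$. Theorem 2 matches this dependence, but the threshold in Theorem 1 is much larger. The loss is bounded and the guarantee is additive. We therefore do not cover exact recovery, or matrices in which a vanishing fraction of the columns carries most of the energy.

Two questions remain open for square matrices. We do not know whether another model-free algorithm can reduce the factor 2 to 1, which would require learning to use each observation for both its row and its column. We also do not know how far the number of deletions can be reduced below $\mathrm{polylog}(n)$.

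## Appendix: Standard Inequalities

**Bounded differences.** Suppose $F$ is a function of independent variables, and changing the $i$th variable changes $F$ by at most $c_i$. Then
$$\mathbb P[F-\mathbb EF\ge x]\le\exp\Big\{-\frac{2x^2}{\sum_ic_i^2}\Big\}.$$
For sums, this is Hoeffding's inequality.

**Maximal inequality.** Suppose each of $F_1,\dots,F_J$ is an average of $a$ independent variables in $[0,1]$. Then
$$\mathbb E\max_j|F_j-\mathbb EF_j|\le\sqrt{\frac{\ln(2J)}{2a}}.$$

**Pinsker's inequality.** For distributions $P$ and $Q$, one has $\mathrm{TV}(P,Q)^2\le\tfrac12\mathrm{KL}(P\|Q)$.

**Brègman's inequality** (Brègman, 1973). A square 0/1 matrix with positive row sums $a_1,\dots,a_n$ has permanent at most $\prod_j(a_j!)^{1/a_j}$.
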